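# Sharp Thresholds for $m$-way Affinity Statistics in Clustering of Many Random Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph methods for subspace clustering score $m$ points at a time, and $m$ is usually set just above the dimension of the subspaces. Planted partition theory cannot test this rule, because it takes the strength of the affinity as given. We work with the points directly. Our model has about $k$ uniformly random $d$-dimensional subspaces of $\mathbb R^D$, each carrying about $k^a$ Gaussian points, where both counts are Poisson. The noise level is $k^{-\tau/(D-d)}$, the parameters $2\le d<D$, $a>0$ and $\tau>1$ are fixed and known, and $k\to\infty$. An $m$-way statistic at a point sums an arbitrary bounded affinity over the tuples of at most $m$ points that contain it.

For every $m\ge2$ we find an explicit critical exponent $a_m$. If $a<a_m$, every $m$-way statistic is asymptotically uncorrelated with the subspace of the point, given the point and its noiseless version. If $a>a_m$, the best correlation tends to one, and $O(\log k)$ adaptively chosen $m$-way statistics per point cluster all but a vanishing fraction of the data. The exponents decrease strictly until they reach zero. Tuples of at most $d$ points can therefore suffice, while the required order is unbounded as $\tau\downarrow1$ and $a\downarrow 0$. The lower bound concerns this class of statistics, not running time.

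## 1 Introduction

Many grouping problems are handled by building a uniform hypergraph on the data and partitioning it [2, 3, 4]. Ghoshdastidar and Dukkipati [1] gave this approach a statistical basis. They introduced a planted partition model for $m$-uniform hypergraphs, with subspace clustering as its first application. Their error bounds improve with $m$, which they offered as evidence that $m$-way affinities matter. The planted model is now well understood in many regimes [5, 6, 7].

In that model, hyperedges are independent and their probabilities are free parameters. In subspace clustering, all hyperedges are computed from the same points, and geometry determines their quality. So the model does not tell us which $m$ a given clustering problem needs. Current practice suggests conflicting answers.

**Example 1.** Any $d$ vectors lie in some $d$-dimensional subspace. It is therefore common to regard smaller tuples as uninformative and to take $m=d+1$ [1, 4]. Yet pairwise inner products provably suffice in some regimes [8].

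**Example 2.** In experiments, hyperedges much larger than the minimal size can give better clusterings [9].

The closest theory for the geometric problem studies particular algorithms. Chen and Lerman [4] analyze minimal tuples for a fixed set of flats. Arias-Castro, Chen and Lerman [10] show that local multi-way affinities need less separation between surfaces than standard pairwise ones. Alaluusua *et al.* [11] use triples to reach nearly optimal noise levels for two lines. For random subspaces, Soltanolkotabi and Candès [12] show that sparse subspace clustering makes no false connections when $d/D\lesssim\log(s/d)/\log n$, with $s$ points per subspace and $n$ in total. We know of no earlier result that determines what *all* affinities of a given order can achieve.

Our statistics are functions of low coordinate degree, with data points as coordinates [13, 14, 15]. They are much richer than the low-degree polynomials used in lower bounds for estimation and clustering [16, 17]. The difference matters here, since polynomials can miss near linear dependence [18]. Feldman and Ghazi [19] proved a related hierarchy for $m$-wise statistical queries over finite fields.

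For the random model of Section 2, we contribute the following.

**(1)** We determine, up to a factor $k^{o(1)}$, the cluster size at which $m$-way statistics become informative. The result covers all fixed $m,d,D$ and all $\tau>1$.

**(2)** Above this size, we give a consistent partitioning algorithm that uses only such statistics.

**(3)** Below it, we prove that all such statistics fail. This extends to a small power of $k$ adaptive queries, if each answer is trusted only up to its standard deviation.

**(4)** We show that each increase of $m$ saves a polynomial factor in the cluster size, until $m\ge(\tau d-1)/(\tau-1)$.

## 2 Planted subspaces and $m$-way statistics

Fix integers $2\le d<D$ and reals $a>0$, $\tau>1$. Let $k\to\infty$, and put
$$c=D-d,\qquad s=k^a,\qquad \sigma=k^{-\tau/c},\qquad n=ks .$$
Let $\mathcal G$ be the set of $d$-dimensional subspaces of $\mathbb R^D$, and $\mathcal G_o$ the set of those containing a vector $o\ne0$. Write $P_U$ for the projector onto $U$, and $\mu_U=N(0,P_U+\sigma^2I)$. The distance between $U$ and $V$ is the operator norm $\|P_U-P_V\|$.

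A *cluster on $U$* is a Poisson process of intensity $s\mu_U$. A *random cluster* is a cluster on a uniform $U\in\mathcal G$. The data are the unlabeled union of $\mathrm{Poisson}(k)$ independent random clusters. This is a noisy, Poissonized form of the fully random model of [12]. A typical point lies within $\sigma$ of about $k^{1-\tau}$ foreign subspaces, which is why we take $\tau>1$.

By the Mecke formula [20], a typical data point is $x=x^\circ+\sigma z$, where $U$ is uniform, $x^\circ\sim N(0,P_U)$ and $z\sim N(0,I)$. The other points form $X=\mathcal C_0\cup X'$, where $\mathcal C_0$ is a cluster on $U$ and $X'$ is an independent copy of the data. Given $(x,x^\circ)$, the subspace $U$ is uniform on $\mathcal G_{x^\circ}$.

### 2.1 The class of statistics

An *$m$-way statistic* at $x$ is a sum
$$F=\sum_{A\subset X,\ |A|\le m-1}h(x,A). \tag{1}$$
The affinity $h$ is any bounded measurable function. It may be signed, and both it and its bound may depend on $k$. If $W$ is the clique expansion of an $m$-way affinity and $f$ is a bounded function, then $\sum_{x'}W_{xx'}f(x')$ has this form.

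We measure the power of the class by
$$\rho_m=\sup\big\{\mathsf E[FZ]:\ \mathsf EF^2\le1,\ \mathsf EZ^2\le1,\ \mathsf E[Z\mid x,x^\circ]=0\big\},$$
where $F$ ranges over (1) and $Z$ over all functions of $(x,x^\circ,U)$.

### 2.2 The critical exponent

For $1\le i\le m-1$, let
$$w_i=\begin{cases}0,& i\le m-d,\\ (d-m+2i-1)/c,& i>m-d,\end{cases}$$
and define
$$a_m=\frac1{m-1}\left(w_1+\int_1^{m-1}\min\{1,\,w_{\lceil t/\tau\rceil}\}\,dt\right). \tag{2}$$

The formula can be read informally as follows. Tuples through $x$ that lie in its cluster are outnumbered by a factor $k^{m-1}$. Requiring the $i^{th}$ smallest singular value of a tuple to be $k^{-t/c}$ improves the odds by $k^t$, and retains a fraction $k^{-w_it}$ of the good tuples. Noise limits $t$ to $\tau$. Averaging can make up any remaining deficit at unit price. The first factor $k$ is an exception, because at scales above $k^{-1/c}$ many foreign subspaces pass near $x$.

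## 3 Partitioning algorithm and its consistency

We first construct the affinity, assuming $a>a_m$. Throughout, $j=m-1$ and $J=\{2,\dots,m\}$.

**Scales.** Choose $0=t_1\le\dots\le t_m\le\tau$ by one of two rules.

- (P1) If $m=2$ or $w_1\ge1$, let $t_b=0$ for $b<m$, and take $t_m\in(1,\min\{\tau,2\})$ sufficiently close to $1$.
- (P2) Otherwise, let $t_b=\tau$ for $b>d$. For $2\le b\le\min\{m,d\}$ and $i=m+1-b$, let $t_b=\min\{\tau,(j-(i-1)\tau)_+\}$ if $w_i<1$, and $t_b=0$ otherwise.

In both cases $t_m>1$, and at most one $t_b$ lies strictly between $0$ and $\tau$. Next fix a sufficiently small $\eta>0$. Put $\varepsilon_b=1$ if $t_b=0$, and $\varepsilon_b=k^{\eta-t_b/c}$ otherwise. Put $\omega=k^\eta\varepsilon_m$.

**Affinity.** Let $Y$ have columns $y_1=\hat x=x/|x|$ and $y_2,\dots,y_m$. Let $\lambda_i(Y_B)$ be the $i^{th}$ largest singular value of the columns in $B$. Define
$$h_0=\prod_{B\subset[m]}\prod_{i\le|B|}\chi_i\big(\lambda_i(Y_B)/\varepsilon_i\big).$$
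Here the $\chi_i$ are fixed Lipschitz functions with values in $[0,1]$, and $\Lambda_0$ is a large constant. For $i\le d$, $\chi_i$ equals one on $[1/\Lambda_0,\Lambda_0]$ and vanishes outside $[1/(2\Lambda_0),2\Lambda_0]$. For $i>d$, it equals one on $[0,\Lambda_0]$ and vanishes beyond $2\Lambda_0$. Let $\bar h$ be the mean of $h_0$ when $y_1$ is a unit vector of $U$ and the other columns are independent $N(0,P_U)$. This mean does not depend on $U$ or $y_1$.

Two further operations suppress the foreign clusters. The first is a high-pass filter. Fix a smooth even $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,d$. Let $\varphi_\omega=\omega^{-D}\varphi(\cdot/\omega)$, and let $\mathsf H_b$ be the map $f\mapsto f-\varphi_\omega*f$ in the variable $y_b$. Write $u(y)=P_{x^\perp}y/|P_{x^\perp}y|$. For a function $g$ on the sphere with $|g|\le1$, set
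$$h=\mathsf H_2\cdots\mathsf H_m\,[\,g(u(y_2))\,h_0\,].$$

The second operation is Wick centering:
$$F_g=\frac1{s^j\bar h}\sum_{A\subset J}\ \sum_{\mathcal P\text{ partition of }J\setminus A}(-1)^{|\mathcal P|}\int h\;X^{A}(dy_A)\prod_{B\in\mathcal P}K_B(dy_B). \tag{3}$$
Here $X^A$ counts $A$-indexed tuples of distinct points of $X$, and $K_B=ks^{|B|}\,\mathsf E\,\mu_V^{\otimes B}$ with $V$ uniform on $\mathcal G$. The measures $K_B$ are deterministic, so $F_g$ is an $m$-way statistic.

For $V\in\mathcal G_x$, let $g_{V,\delta}(u)=\mathbf 1\{\operatorname{dist}(u,V)\le\delta/4\}$. If $\delta\ge\varepsilon_m/\varepsilon_2$, the *score* of $V$ at level $\delta$ is $F_{g_{V,\delta}}$. Otherwise put $r=\varepsilon_m/\delta$, and let the score be the pairwise statistic
$$\frac1{sr^{d-1}}\sum_{y\in X}\mathbf 1\{1\le\langle y,\hat x\rangle\le2,\ r\le|P_{x^\perp}y|\le2r\}\;g_{V,\delta}(u(y)). \tag{4}$$

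---

**Algorithm 1** Partitioning with $m$-way statistics

1. For each data point $x$, start from any $V_x\in\mathcal G_x$.
2. For $\delta=1,\frac12,\frac14,\dots$, while $\delta\ge\varepsilon_m$, take a maximal $\delta/8$-separated subset of $\mathcal G_x$ that depends only on $x$ and $\delta$. Among its elements within $2\delta$ of $V_x$, make one of highest score the new $V_x$.
3. Round the entries of each $P_{V_x}$ to a common, randomly shifted grid of mesh $k^{-1/c}$.
4. Group the points whose rounded matrices agree.

---

### 3.1 Consistency and a matching lower bound

Let $M_k$ be a smallest set of points whose removal makes the output agree with the true partition.

**Theorem 1.** *Consider the model of Section 2, and fix $m\ge2$.*

*(i) If $a<a_m$, then $\rho_m\le k^{-\zeta}$ for some $\zeta>0$ and all large $k$.*

*(ii) If $a>a_m$, then $\rho_m\to1$. Moreover, Algorithm 1 evaluates $O(\log k)$ $m$-way statistics at each point, and $\mathsf E|M_k|=o(n)$.*

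The algorithm is adaptive, while part (i) concerns one statistic. The next result places both in one query model. Call an answer to the query $F$ *admissible* if it differs from $\mathsf E[F\mid x,U]$ by at most $\mathsf E[\operatorname{Var}(F\mid x,U)\mid x,x^\circ]^{1/2}$.

**Corollary 2.** *Suppose that a procedure knows $x$, adaptively queries $m$-way statistics at $x$, and estimates $U$.*

*If $a>a_m$, then $O(\log k)$ queries give error $o(k^{-1/c})$ with probability $1-o(1)$, for all admissible answers.*

*If $a<a_m$, there is $\zeta>0$ with the following property. For any procedure with at most $k^\zeta$ queries, there are admissible answers under which the error is at most $r$ with probability at most $Cr^{c(d-1)}+o(1)$.*

The last probability is of the order achieved by a random guess in $\mathcal G_{x^\circ}$. We now describe how the threshold depends on $m$.

**Corollary 3.** *We have $a_2=(d-1)/c$, and $a_{m+1}<a_m$ whenever $a_m>0$. Further, $a_m=0$ if and only if $m\ge(\tau d-1)/(\tau-1)$. For small noise, $\tau\ge m-1$,*
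$$a_m=\frac{(d-m+1)_+}{c}\ \text{ if }d-m+1\le c,\qquad a_m=1+\frac{d-m+1-c}{c(m-1)}\ \text{ otherwise}.$$
*For hyperplanes, $c=1$,*
$$a_m=\frac{d-1}{m-1}\ \text{ if }m\le d,\qquad a_m=\Big(1-\tau\,\frac{m-d}{m-1}\Big)_+\ \text{ if }m>d.$$

The phenomena of both examples thus occur in one model. The table lists $a_m$ for $d=4$, where the customary order is $m=5$.

| | $m=2$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $D=8,\ \tau=4$ | 3/4 | 1/2 | 1/4 | 0 | 0 | 0 | 0 | 0 | 0 |
| $D=8,\ \tau=3/2$ | 3/4 | 5/8 | 1/2 | 7/16 | 13/40 | 1/4 | 1/7 | 1/16 | 0 |
| $D=5,\ \tau=3/2$ | 3 | 3/2 | 1 | 5/8 | 2/5 | 1/4 | 1/7 | 1/16 | 0 |

Perturbation analyses of spectral methods compare a weight matrix with an ideal block matrix. Let $\mathcal W_{xx'}=1/|\mathcal C|$ if $x$ and $x'$ lie in the same cluster $\mathcal C$, and $\mathcal W_{xx'}=0$ otherwise. Let $W$ have zero diagonal and entries $W_{xx'}=\sum_{|A|\le m-2}h(x,x',A)$, where $h$ is bounded and $A$ ranges over sets of other data points. This covers clique expansions of $m$-way affinities. It also covers the off-diagonal part of the matrix $\widehat A\widehat A^T$ of [1] for $(m-1)$-way affinities.

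**Corollary 4.** *Let $a<a_m$, fix a unit vector $e$, and let $f$ be the vector with entries $\langle\hat x,e\rangle^2$. There is $\gamma_0=\gamma_0(d,D)>0$ such that $\mathsf E\|(W-\mathcal W)f\|^2\ge\gamma_0n$ for all large $k$ and all such $W$.*

These lower bounds have a definite scope. They do not cover arbitrary nonlinear processing of an affinity tensor, such as thresholding the entries of $W$, normalizing by random degrees or taking powers of $W$. They also do not bound running time, since in fixed dimension one can search a fine net of $\mathcal G$ in polynomial time. The boundary case $a=a_m$ is not treated.

## 4 Analysis of $m$-way statistics

The proof of Theorem 1 has four steps.

**(1)** Below $a_m$, we bound the signal of one cluster by the fluctuations of $k$ random clusters and $n$ independent points.

**(2)** We show that the fluctuations of the actual data dominate both, although the data contain no independent outliers.

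**(3)** Above $a_m$, we compute the mean of (3) and bound its variance.

**(4)** We show that each level of Algorithm 1 halves the error.

The lemmas are stated here and proved in the supplementary material.

A *set function* is a bounded measurable function on finite subsets of $\mathbb R^D$ that vanishes on sets of more than $j$ points. Write $\bar f(\mathcal C)=\sum_{\emptyset\ne A\subset\mathcal C}f(A)$. Let $Q=\mathsf E\,\mu_V$ be the law of a single point.

**Lemma 5.** *Let $a<a_m$. There are $\zeta>0$ and an indicator $\psi(o,\mathcal C)$ such that the following holds for large $k$ and every $o\neq0$. Let $U$ be uniform on $\mathcal G_o$, and let $\mathcal C$ be a cluster on $U$. Then $\psi_o=\mathsf E[\psi\mid U]$ does not depend on $U$, and $\psi_o\ge1-k^{-2\zeta}$. For every set function $f$,*
$$\mathsf E\big[\mathsf E[\psi\bar f(\mathcal C)\mid U]^2\big]\le k^{-2\zeta}\Big(k\,\mathsf E\bar f(\mathcal C')^2+\sum_{i=1}^jn^i\!\int f^2\,dQ^{\otimes i}\Big), \tag{5}$$
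*where $\mathcal C'$ is a random cluster.*

For $a<1$ the proof uses a truncated second moment. For $a\ge1$ it uses the smoothing property of a Radon transform. The next lemma gives Theorem 1(i), after decreasing $\zeta$. Its proof combines Jensen's inequality with a triangular system, an idea used for polynomials by Schramm and Wein [16].

**Lemma 6.** *Let $a<a_m$, and condition on any value of $(x,x^\circ)$. For every $m$-way statistic $F$ and every centered function $Z$ of $U$,*
$$|\mathsf E[FZ]|\le Ck^{-\zeta}\,\|F\|_2\,\|Z\|_2 .$$

In the remaining lemmas, $a>a_m$. Call a matrix with at most $m$ columns *$\Lambda$-flat* if, for each set $B$ of its columns and each $i\le|B|$, we have $\lambda_i(Y_B)\le\Lambda\varepsilon_i$, and also $\lambda_i(Y_B)\ge\varepsilon_i/\Lambda$ when $t_i<t_m$. The affinity $h_0$ is supported on $2\Lambda_0$-flat matrices. Put $\Pi_b=\prod_{i=1}^d\varepsilon_{\min\{i,b\}}$.

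**Lemma 7.** *Fix $b-1$ columns, where $2\le b\le m$, and let $\Lambda\ge1$. Consider the set of vectors that complete them to a $\Lambda$-flat matrix. Its Lebesgue measure is at most $C\Lambda^C\Pi_b\varepsilon_b^c$. Its probability under any translate of any $N(0,P_V)$, $V\in\mathcal G$, is at most $C\Lambda^C\Pi_b$. If $\Lambda_0$ is large enough, then $\bar h\asymp\Pi_2\cdots\Pi_m$.*

Call $x$ *regular* if $\operatorname{dist}(\hat x,U)\le\sigma k^{\eta/2}$. This has probability $1-o(1)$. Let $U_x=U\cap x^\perp$.

**Lemma 8.** *Uniformly in $x,U$ and $g$, we have $\mathsf E[F_g\mid x,U]=O(1)$. For regular $x$, this mean is $\int g\,d\nu+o(1)$. Here $\nu$ is a probability measure on the sphere that does not depend on $g$, is invariant under the orthogonal group of $U_x$, and is supported within $o(\varepsilon_m/\varepsilon_2)$ of $U_x$.*

**Lemma 9.** *For large $k$ and all $x,U,g$, we have $\operatorname{Var}(F_g\mid x,U)\le k^{-\eta}$.*

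Lemma 9 accounts for all dependence between hyperedges, whether they share points or only subspaces.

**Lemma 10.** *With probability $1-o(1)$, Step 2 of Algorithm 1 ends with $\|P_{V_x}-P_U\|\le2\varepsilon_m$. The same holds if the scores are replaced by any admissible answers.*

## 5 Concluding remarks

For many random subspaces of fixed dimension, we found the exact exponent that relates the order of an affinity statistic to the number of points it needs. This makes precise, for geometric data, the thesis of [1] that higher order helps. The right order depends on the codimension, the cluster size and the noise, and it can lie on either side of $d+1$.

Our affinity involves explicit integrals and known parameters, and we make no claim about its practical efficiency. It remains open whether the eigenvectors of a single weight matrix attain $a_m$. The analogous exponents for point set matching are also open.

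# Supplementary material

Constants $C$ and implied constants do not depend on $k$. In exponents, the constants in $O(\eta)$ do not depend on $\eta$. We use the following standard facts.

**(F1) Poisson calculus** [20, Chapters 12 and 18]. Consider a Poisson process of finite intensity $\lambda$. Let $D_y$ be the change in a functional when $y$ is added. Square integrable functionals satisfy
$$\mathsf EG^2=\sum_{q\ge0}\frac1{q!}\int(\mathsf ED_{y_1}\cdots D_{y_q}G)^2\,d\lambda^{\otimes q}.$$
If differences of order above $j$ vanish, applying this to both $G$ and $D_yG$ gives $\int\mathsf E(D_yG)^2\,d\lambda\le j\,\mathsf EG^2$.

The multiple integral $I_q(f)$ is a signed sum over subsets of the $q$ variables. The variables in the subset are summed over distinct points, and each remaining variable is integrated against $-\lambda$. For $q\ge1$ we have $\mathsf EI_q(f)=0$ and $\mathsf EI_q(f)^2\le q!\,\|f\|^2$.

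**(F2) Gaussian matrices** [21]. The ordered nonzero singular values of a standard Gaussian $(d-1)\times i$ matrix have density proportional to
$$\prod_l\lambda_l^{|d-1-i|}e^{-\lambda_l^2/2}\prod_{l<l'}(\lambda_l^2-\lambda_{l'}^2)\ \le\ \prod_l\lambda_l^{d+i-2l-1}e^{-\lambda_l^2/2}.$$
If $V$ is uniform on $\mathcal G$ and $Y$ has $i\le d$ independent $N(0,P_V)$ columns, then $Y$ has density $C\det(Y^TY)^{-c/2}e^{-\|Y\|_F^2/2}$. This follows from rotation invariance and the ratio of two Wishart densities.

**(F3) Grassmannians** [21, 22]. The $L^2$ space of the $i$-dimensional subspaces $W\subset\mathbb R^D$ is a sum of inequivalent irreducible $O(D)$-modules $\mathcal V_\kappa$. They are indexed by partitions $\kappa$ with at most $\min\{i,D-i\}$ parts. The Laplace eigenvalue of $\mathcal V_\kappa$ is $O(1+\kappa_1^2)$. Polynomials of degree at most $t$ in $P_W$ span the modules with $|\kappa|\le t$.

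For the zonal polynomial $C_\kappa$ and a suitable symmetric $A$, the function $C_\kappa(AP_W)$ has a nonzero component in $\mathcal V_\kappa$. For any symmetric $A$, its average over $i$-dimensional subspaces of an $l$-dimensional space $V$ is $\frac{(i/2)_\kappa}{(l/2)_\kappa}C_\kappa(AP_V)$. Here $(z)_\kappa=\prod_r(z-\frac{r-1}2)_{\kappa_r}$ is a product of rising factorials.

We also use the Sobolev trace theorem: on a compact manifold, restriction to a smooth closed submanifold of codimension $c$ is bounded from $H^{\gamma/2}$ to $L^2$ if $\gamma>c$.

**A density bound.** The density of $\mu_V$ at $y$ is $\sigma^{-c}e^{-\beta|P_{V^\perp}y|^2/2}$ times a bounded factor that does not depend on $V$, where $\beta=1/(\sigma^2(1+\sigma^2))$. For $V$ uniform on $\mathcal G$ and any $D\times i$ matrix $Y$,
$$\sigma^{-ci}\,\mathsf E\,e^{-\beta\|P_{V^\perp}Y\|_F^2/2}\le C\det(\sigma^2I+Y^TY)^{-c/2}. \tag{6}$$
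To see this, realize $V^\perp$ as the range of a Gaussian $D\times c$ matrix $\Omega$. The event $\|\Omega\|\le1$ has constant probability and is independent of the range. On it, $\|\Omega^TY\|_F\le\|P_{V^\perp}Y\|_F$. Now use $\mathsf Ee^{-\beta\|\Omega^TY\|_F^2/2}=\det(I+\beta Y^TY)^{-c/2}$. For $V$ uniform on $\mathcal G_o$, the same argument inside $o^\perp$ gives (6) with $Y^TP_{o^\perp}Y$ in place of $Y^TY$.

### Proof of Lemma 5

For $\alpha\in[0,1]$, let $\Theta_m(\alpha)=\sum_{i=1}^{m-1}(\alpha-w_i)_+$. The $w_i$ are nondecreasing, and $w_1+\dots+w_l=l(d-m+l)_+/c$. Hence
$$\frac{\Theta_m(\alpha)}{m-1}=\max_{1\le r\le m}\ \frac{m-r}{m-1}\Big(\alpha-\frac{(d-r)_+}{c}\Big). \tag{7}$$
This quantity is nonnegative and nondecreasing in $m$. By (2),
$$\min\{a_m,1\}=\frac1j\int_0^j\min\{1,w_{\lceil t/\tau\rceil}\}\,dt=\max_{0\le\alpha\le1}\Big(\alpha-\frac{\tau\Theta_m(\alpha)}j\Big). \tag{8}$$
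For the second equality, note that $\tau\Theta_m(\alpha)\ge\int_0^j(\alpha-\min\{1,w_{\lceil t/\tau\rceil}\})\,dt$, with equality at $\alpha=\min\{1,w_{\lceil j/\tau\rceil}\}$.

**Case 1: $a<\min\{a_m,1\}$.** Let $L_i$ be the density of $\mathsf E\mu_U^{\otimes i}$ with respect to $Q^{\otimes i}$, where $U$ is uniform on $\mathcal G_o$. Put $\psi=1$ exactly when $L_i(A)\le k^i$ for all $A\subset\mathcal C$ with $1\le|A|=i\le j$. Rotations fixing $o$ preserve $L_i$ and act transitively on $\mathcal G_o$. So $\psi_o$ and
$$b_i=s^i\int\min\{1,L_i/k^i\}\,d\mu_U^{\otimes i}$$
do not depend on $U$. A union bound gives $1-\psi_o\le\sum_ib_i$.

Sets of size $i$ contribute at most $s^i\int|f|\mathbf 1\{L_i\le k^i\}\,d\mu_U^{\otimes i}$ to $|\mathsf E[\psi\bar f\mid U]|$. By Cauchy–Schwarz, the square of this is at most $b_in^i\int f^2L_i^{-1}\,d\mu_U^{\otimes i}$. Its mean over $U$ is $b_in^i\int f^2dQ^{\otimes i}$. It remains to show that each $b_i$ is polynomially small.

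Columns longer than $\log k$ have probability smaller than any power of $k$. For the other columns, use $\mathsf P(|P_{V^\perp}y|\le\sigma)\gtrsim\sigma^c(1+|y|)^{-c}$ in the denominator of $L_i$, and (6) in the numerator. This gives
$$L_i\le k^{o(1)}\det(\sigma^2I+Y^TP_{o^\perp}Y)^{-c/2}.$$
Projecting onto $U\cap o^\perp$ shows that $Y^TP_{o^\perp}Y\succeq\Gamma^T\Gamma$, where $\Gamma$ is a standard Gaussian $(d-1)\times i$ matrix.

Let $\alpha$ attain the maximum in (8). By (F2),
$$\mathsf E\det(\sigma^2I+\Gamma^T\Gamma)^{-\alpha c/2}\le k^{o(1)}\,\sigma^{-\alpha c(i-d+1)_+}\!\!\prod_{l\le\min\{i,d-1\}}\!\!\max\{1,\sigma^{d+i-2l-\alpha c}\}=k^{\tau\Theta_{i+1}(\alpha)+o(1)}.$$
Now use $\min\{1,z\}\le z^\alpha$ and the monotonicity in (7):
$$\log_kb_i\le i\,\big(a-\alpha+\tau\Theta_m(\alpha)/j\big)+o(1)=i\,(a-\min\{a_m,1\})+o(1).$$
This settles Case 1.

**Case 2: $1\le a<a_m$.** Now $w_1=(d-j)/c>1$ and $a_m=1+(w_1-1)/j$. Take $\psi\equiv1$. For $1\le i\le j$, let $\Phi_i(U)=\int f\,d\mu_U^{\otimes i}$, which is continuous on $\mathcal G$. We claim that
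$$\|\Phi_i\|_{H^{(d-i)/2}}^2\le C\int f^2dQ^{\otimes i}. \tag{9}$$

Averaging $f$ over the noise and applying Jensen's inequality reduces (9) to noiseless points. The span $W$ of $i$ noiseless points of $U$ is uniform in $U$. Given $W$, their law does not depend on $U$. Thus $\Phi_i=\mathcal R\tilde f$, where $\tilde f(W)$ is the conditional mean of $f$ and $\mathcal R$ averages over $W\subset U$.

By (F2), the likelihood ratio of a common subspace against independent subspaces is $L=C\prod_{l=2}^i\sin^{-c}\vartheta_l$. Here $\vartheta_l$ is the angle between $y_l$ and the span of its predecessors. The second moment of $L$ under independent subspaces equals its mean under a common one. This is finite because $c<d-l+1$ for all $l\le j$. Under both laws, $W$ is uniform and independent of $L$. Cauchy–Schwarz therefore gives $\|\tilde f\|_2^2\le C\int f^2dQ^{\otimes i}$.

The eigenvalues of $\mathcal R^*\mathcal R$ are classical [23], and follow from (F3). First average $C_\kappa(AP_W)$ over $W\subset U$. Then write $C_\kappa(AP_U)=(-1)^{|\kappa|}C_\kappa(AP_{U^\perp})$ modulo terms of lower degree, and average over $U^\perp\subset W^\perp$. The eigenvalue on $\mathcal V_\kappa$ is
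$$\frac{(i/2)_\kappa\,(c/2)_\kappa}{(d/2)_\kappa\,((D-i)/2)_\kappa}.$$
It vanishes if $\kappa$ has more than $c$ parts. Otherwise each row of $\kappa$ contributes a factor at most one, and the first row contributes $O((1+\kappa_1)^{-(d-i)})$. Since $\mathcal R$ commutes with $O(D)$, it gains $(d-i)/2$ derivatives. This proves (9).

Let $\Phi=\sum_is^i\Phi_i/i!=\mathsf E[\bar f(\mathcal C)\mid U]$. By Jensen's inequality, $\|\Phi\|^2_{L^2(\mathcal G)}\le\mathsf E\bar f(\mathcal C')^2$. The submanifold $\mathcal G_o$ has codimension $c$. Take $c<\gamma<d-j$, and split $\Phi$ at frequency $N=k^{(1-3\zeta)/\gamma}$. The trace theorem and (9) give
$$\|\Phi\|_{L^2(\mathcal G_o)}^2\lesssim N^\gamma\,\mathsf E\bar f(\mathcal C')^2+\sum_{i=1}^j(s/k)^iN^{\gamma-d+i}\;n^i\!\int f^2dQ^{\otimes i}.$$
At $\gamma=c$ and $\zeta=0$, the exponent of $(s/k)^iN^{\gamma-d+i}$ is $(a-1)i+1-(d-i)/c$. It increases with $i$, and at $i=j$ it equals $j(a-a_m)<0$. So (5) holds for $\gamma$ close to $c$ and small $\zeta$. ∎

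### Proof of Lemma 6

For a set function $f$ and $q,r\ge0$, define
$$N_{q,r}(f)^2=k^qn^r\,\mathsf E\Big(\sum_{\emptyset\ne A_i\subset\mathcal C_i,\ i\le q}f\big(A_1\cup\dots\cup A_q\cup\{y_1,\dots,y_r\}\big)\Big)^2,$$
with independent random clusters $\mathcal C_i$ and independent points $y_i\sim Q$. These are finite seminorms, and they vanish for $q+r>j$. Let $N(f)$ be their maximum.

For $\mathcal C$ as in Lemma 5, put
$$(T_of)(B)=\mathsf E\Big[\psi(o,\mathcal C)\sum_{\emptyset\ne A\subset\mathcal C}f(A\cup B)\Big].$$
Freeze the $\mathcal C_i$ and $y_i$, apply Jensen's inequality and (5) in the variable $A$, and then average. The right side of (5) produces $N_{q+1,r}$ and $N_{q,r+i}$. Hence
$$N_{q,r}(T_of)\le Ck^{-\zeta}N(f). \tag{10}$$
The right side of (5) does not involve $o$. So (10) remains true when $o$ is the noiseless part of $y_r$.

**Step 1: $N(f)\le C\max_qN_{q,0}(f)$.** Let $r\ge1$, and freeze $\mathcal C_1,\dots,\mathcal C_q,y_1,\dots,y_{r-1}$. Replacing $\{y_r\}$ by a set $A$ in the sum above defines a set function $\phi(A)$.

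Let $\mathcal C$ be a cluster on a uniform $V$, and let $y=y^\circ+\sigma z$ be a further point from $\mu_V$. Applying (F1) given $V$, we get
$$n\,\mathsf E(D_y\bar\phi(\mathcal C))^2\le jk\,\mathsf E\bar\phi(\mathcal C)^2,\qquad D_y\bar\phi(\mathcal C)=\phi(\{y\})+\sum_{\emptyset\ne A\subset\mathcal C}\phi(A\cup\{y\}).$$
The point $y$ has law $Q$, and given $(y,y^\circ)$ the subspace $V$ is uniform on $\mathcal G_{y^\circ}$. Multiply the difference by $\psi(y^\circ,\mathcal C)$ and condition on $(y,y^\circ)$. Jensen's inequality gives
$$n\,\mathsf E\big(\psi_{y^\circ}\phi(\{y\})+(T_{y^\circ}\phi)(\{y\})\big)^2\le jk\,\mathsf E\bar\phi(\mathcal C)^2 .$$
Average over the frozen variables and use (10):
$$\tfrac12N_{q,r}(f)\le\sqrt j\,N_{q+1,r-1}(f)+Ck^{-\zeta}N(f).$$
Iterating at most $j$ times gives $N(f)\le C\max_qN_{q,0}(f)+Ck^{-\zeta}N(f)$. The last term can be absorbed because $N(f)$ is finite.

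**Step 2: comparison with $F$.** To a functional $G(X')=\sum_{A\subset X'}h(A)$, associate the set function $f(B)=\mathsf E\sum_{A\subset X'}h(A\cup B)$. For fixed $\mathcal C$, we have $\mathsf E\,G(X'\cup\mathcal C)=\sum_{B\subset\mathcal C}f(B)$. Apply (F1) to the Poisson process whose points are the clusters of $X'$. It gives $\mathsf EG(X')^2=\sum_qN_{q,0}(f)^2/q!$. By Step 1, $N(f)\le C\|G(X')\|_2$.

Now let $f$ be associated with $F$, and put $o=x^\circ$. The functional $\mathsf E[\psi(o,\mathcal C_0)F\mid X']$ has norm at most $\|F\|_2$. Its associated set function is $\psi_of+T_of$. By (10), we conclude that $N(f)\le C\|F\|_2$.

**Step 3: the correlation.** We have
$$\mathsf E[FZ]=\mathsf E[FZ(1-\psi)]+f(\emptyset)\,\mathsf E[Z\psi]+\mathsf E[Z\psi\bar f(\mathcal C_0)].$$
The first term is at most $k^{-\zeta}\|F\|_2\|Z\|_2$ in absolute value. The second is zero, since $\mathsf E[\psi\mid U]$ is constant. By (5), the third is at most $Ck^{-\zeta}N(f)\|Z\|_2$ in absolute value. ∎

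### Proof of Lemma 7

Let $Y'$ be the given matrix, and let $\xi_1,\dots,\xi_D$ be an ordered basis of its left singular vectors. Comparing $i$-dimensional volumes gives
$$\prod_{l\le i}\lambda_l([Y',y])\ge\operatorname{dist}\big(y,\operatorname{span}(\xi_1,\dots,\xi_{i-1})\big)\prod_{l<i}\lambda_l(Y').$$
For a $\Lambda$-flat completion, this distance is at most $\Lambda^{2i}\varepsilon_i$ if $i=1$ or $t_{i-1}<t_m$. For the remaining $i\le b$ we have $\varepsilon_i=\varepsilon_{i-1}$, so the bound persists.

Hence $y$ lies in a box with sides $C\Lambda^C\varepsilon_{\min\{i,b\}}$, $i\le D$. Its volume is as claimed. Any $d$-dimensional section of the box has volume at most $C$ times the product of the $d$ longest sides. This gives the probability bound. Exposing the columns one at a time then gives $\bar h\lesssim\Pi_2\cdots\Pi_m$.

For the lower bound, work in coordinates of $U$, where
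$$Y=\begin{pmatrix}1&z^T\\0&\Gamma\end{pmatrix}$$
with Gaussian $z$ and $\Gamma$. Let $\Gamma=O\Sigma R^T$ be a reduced singular value decomposition, with $R$ uniform and independent of $\Sigma$. By (F2), the event that $\Sigma_{ll}\in4^{-l}\varepsilon_{l+1}[1,2]$ for all $l$ has probability
$$\gtrsim\prod_l\varepsilon_{l+1}^{d+j-2l}=\Pi_2\cdots\Pi_m .$$

The matrix $Y$ has the same Gram matrix as $\operatorname{diag}(1,\Sigma)A$, where $A=\begin{pmatrix}1&z^T\\0&R^T\end{pmatrix}$. For every $B$ and $i\le\min\{|B|,d\}$, the first $i$ rows of $A_B$ are almost surely independent. So, with probability at least $1/2$ and independently of $\Sigma$, we have $\|A\|\le C$ and all these submatrices have least singular value at least $1/C$.

On both events, $\lambda_i(Y_B)\asymp\varepsilon_i$ for $i\le\min\{|B|,d\}$, and $\lambda_i(Y_B)=0$ for $i>d$. Thus $h_0=1$ if $\Lambda_0$ is large. ∎

### Proof of Lemma 8

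In (3), sort the tuples according to which points lie in $\mathcal C_0$ and which points share a foreign cluster. By the definition of $I_q$ in (F1),
$$s^j\bar h\,F_g=\sum_{B_0\subset J}\ \sum_{\mathcal P\text{ partition of }J\setminus B_0}I_{|\mathcal P|}\Big((\mathcal C_B)_{B\in\mathcal P}\mapsto\int h\;\mathcal C_0^{B_0}\prod_{B\in\mathcal P}\mathcal C_B^{B}\Big). \tag{11}$$
The multiple integrals refer to the process of foreign clusters. Terms with $\mathcal P\ne\emptyset$ are centered, so $\mathsf E[F_g\mid x,U]=\bar h^{-1}\int h\,d\mu_U^{\otimes j}$.

Expand the filters in $h$. In any term that contains a convolution, expose a convolved variable last. The measure $\mu_U*|\varphi_\omega|$ has density $O(\omega^{-c})$. By Lemma 7, the term is $O(\bar h(\varepsilon_m/\omega)^c)=o(\bar h)$. Hence
$$\mathsf E[F_g\mid x,U]=\bar h^{-1}\int g(u(y_2))\,h_0\,d\mu_U^{\otimes j}+o(1),$$
which is $O(1)$ by Lemma 7.

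Let $x$ be regular. Replace $\hat x$ by its normalized projection on $U$, and remove the noise from the other columns. Outside an event of superpolynomially small probability, this moves $Y$ by $O(\sigma k^{\eta/2})=o(\varepsilon_m)$. The Lipschitz constant of $h_0$ is $O(1/\varepsilon_m)$, so $h_0$ changes by $o(1)$. It changes only if the noiseless matrix is $3\Lambda_0$-flat, which has probability $O(\bar h)$. Therefore $\int h_0\,d\mu_U^{\otimes j}=(1+o(1))\bar h$.

Restrict the measure $h_0\,d\mu_U^{\otimes j}$ to $\operatorname{dist}(y_2,U)\le\sigma k^{\eta/2}$ and normalize it. Let $\nu$ be the resulting law of $u(y_2)$. Orthogonal maps of $U_x$, extended by the identity, preserve $x$, $\mu_U$ and $h_0$. This gives the invariance of $\nu$. Finally, $P_{x^\perp}y_2$ lies within $o(\varepsilon_m)$ of $U_x$, and its length is $\lambda_1(\hat x,y_2)\lambda_2(\hat x,y_2)\gtrsim\varepsilon_2$. ∎

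### Proof of Lemma 9

**Step 1: exponents.** Define
$$\pi_b=\frac1c\sum_{i=1}^dt_{\min\{i,b\}},\qquad p_b=\sum_{i\le b}\pi_i,\qquad\ell_b=\sum_{i\le b}t_i .$$
Then $\Pi_b=k^{-\pi_b+O(\eta)}$ and $p_m=\sum_{b\ge2}t_bw_{m+1-b}$. Put
$$\theta=(\ell_m/j-1)_+,\qquad a_0=\frac{p_m+(j-\ell_m)_+}j=\frac{p_m-\ell_m}j+1+\theta .$$
Under (P2), $a_0=a_m$. Under (P1), $a_0\to a_m$ as $t_m\downarrow1$. So $a_0<a$ in both cases.

The sequences $t_b$ and $\pi_b$ are nondecreasing and start at zero. Hence, for $0\le b\le j$,
$$\ell_{b+1}\le\frac bj\ell_m,\qquad p_{b+1}\le\frac bjp_m\le a_0b . \tag{12}$$

Let $\Psi(b)=(a_0-1)b+\ell_{b+1}-p_{b+1}$. Then $\Psi(0)=0$ and $\Psi(j)=j\theta$. We claim that
$$\Psi(b)\le b\theta\quad\text{whenever }t_{b+1}>1. \tag{13}$$
Under (P1) this concerns only $b=j$. Under (P2), the second differences of $\Psi$ are $(t_{b+1}-t_b)(1-(d-b)_+/c)$. If $t_{b+1}>0$ and $b<d$, then $(d-b)/c\le w_{m-b}<1$. So $\Psi$ is convex, and (13) follows.

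**Step 2: expansion of the variance.** Apply (F1) to (11), first to the clusters and then to the points within each cluster. This gives
$$\operatorname{Var}(F_g\mid x,U)\le\frac C{\bar h^2}\sum_{B_0,\mathcal P,S}k^{|\mathcal P|}s^{-|S|}\ \mathsf E\int\Big(\int h\,d\mu^{J\setminus S}\Big)^2d\mu^S. \tag{14}$$
Here $S\subset J$, and the term with $\mathcal P=\emptyset$ and $S=\emptyset$ is omitted. Variables in $B_0$ have law $\mu_U$. Variables in $B\in\mathcal P$ have law $\mu_{V_B}$, with independent uniform $V_B$. Since $h$ is bounded, we may discard the event that a noise vector is longer than $\sigma\log k$. This changes (14) by less than any power of $k$.

Fix a term. Put $b_0=|B_0|$ and $v_0=|B_0\setminus S|$. For $B\in\mathcal P$, put $b=|B|$ and $v=|B\setminus S|$. Let $E_B$ be the set of $y_B$ for which $(\hat x,y_B)$ is $2\Lambda_0$-flat. With $\mathsf H_B=\prod_{i\in B}\mathsf H_i$, define
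$$T_B\phi=\int\mathsf H_B\phi\;d\mu_{V_B}^{B\setminus S}.$$
We view $T_B$ as a map from Lebesgue $L^2(E_B)$ to the $L^2$ space of $(V_B,y_{B\cap S})$. For small $\eta$, we have $\omega=o(\varepsilon_i)$ whenever $t_i<t_m$. So all filtered functions are supported on $Ck^\eta$-flat matrices.

The inner integral in (14) is $\bigotimes_{B\in\mathcal P}T_B$ applied to
$$\phi_0=\int\mathsf H_{B_0}[g\,h_0]\,d\mu_U^{B_0\setminus S}.$$
In the foreign variables, $\phi_0$ is supported on $\prod_BE_B$. Lemma 7 gives
$$\sup|\phi_0|\le k^{-(p_m-p_{m-v_0})+O(\eta)},\qquad\int|\phi_0|\,d\mu_U^{B_0\cap S}\,dy_{J\setminus B_0}\le k^{-p_m-(\ell_m-\ell_{b_0+1})+O(\eta)}.$$
For the second bound, expose the variables in $B_0$ first. The product of these bounds controls $\|\phi_0\|_2^2$.

Suppose that $\|T_B\|^2\le k^{n_B+O(\eta)}$. Then the term of (14) is at most $k^{E+O(\eta)}$, where
$$E=-a|S|+\sum_B(1+n_B)+p_{m-v_0}-\ell_m+\ell_{b_0+1}=-(a-a_0)|S|-j\theta+e_0+\sum_Be_B$$
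and
$$e_0=a_0v_0-b_0+\ell_{b_0+1}-(p_m-p_{m-v_0}),\qquad e_B=1-b+a_0v+n_B.$$
By (12),
$$e_0\le v_0(a_0-p_m/j)-b_0+b_0\ell_m/j\le b_0\theta .$$

We will show that $e_B\le b\theta$, with strict inequality when $v=b$. This suffices. It gives $E<0$ when $S\ne\emptyset$. When $S=\emptyset$, there is a block with $v=b$, so again $E<0$. The finitely many values of $E$ do not depend on $\eta$, so the lemma follows for small $\eta$.

**Step 3: two bounds on $T_B$.** We may always take
$$n_B=\ell_b-(p_{b+1}-p_{b+1-v}). \tag{15}$$
Indeed, apply Cauchy–Schwarz in the $v$ integrated variables. By Lemma 7, they complete a flat matrix with probability at most $k^{-(p_{b+1}-p_{b+1-v})+O(\eta)}$. For each $i\le b$, either $t_i<t_m$ or $t_i=\tau$. So (6) bounds the density of $\mathsf E\mu_V^{\otimes b}$ on flat matrices by $k^{\ell_b+O(\eta)}$. Finally, $\mathsf H_B$ is bounded on $L^2$.

If $t_b=0$, $b<d$ and $v\ge1$, we may instead take
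$$n_B=-t_m(d-b)/c. \tag{16}$$
To prove this, use Jensen's inequality to move the noise, and all integrated variables but one, outside the square. Translations commute with the filters. It then suffices to treat noiseless points, one filter $\mathsf H$ in the remaining variable $y$, and a function $\phi$ supported on $D\times b$ matrices with all singular values in $[1/C,C]$.

Expand the square and fix the other $b-1$ columns. We obtain $\langle\mathsf H\phi,\mathsf K\mathsf H\phi\rangle$, where the symmetric kernel $\mathsf K(y,y')$ is the density in (F2) for $b+1\le d$ points. For $y'$ within $\omega$ of the support, this kernel equals $\operatorname{dist}(y,L)^{-c}$ times a function of $y$ with bounded derivatives. Here $L$ is the span of $y'$ and the fixed columns, and has codimension $D-b$.

Within $2\omega$ of $L$, bound the two terms of $\mathsf H_y\mathsf K$ separately. Elsewhere use Taylor's formula and the vanishing moments of $\varphi$. This gives
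$$\int_{|y|\le C}|\mathsf H_y\mathsf K(y,y')|\,dy\lesssim\int_0^{3\omega}r^{d-b-1}dr+\omega^d\int_\omega^Cr^{-b-1}dr\lesssim\omega^{d-b}.$$
Applying $\mathsf H_{y'}$ changes this bound by a constant factor. By symmetry and Schur's test, the quadratic form is $O(\omega^{d-b})\|\phi\|_2^2$. Integrating over the fixed columns proves (16).

**Step 4: the block exponents.** Let $b_*$ be the least index with $t_{b_*+1}>1$. Then $b_*\le\min\{j,d\}$. Also $t_b=0$ for $b<b_*$, because at most one $t_b$ lies in $(0,\tau)$.

If $b\ge b_*$, then (15), (12) and (13) give
$$e_B\le1-t_{b+1}+\Psi(b)<b\theta.$$
If $b<b_*$ and $v=0$, then (15) gives $e_B=1-b\le0$. If $b<b_*$ and $v\ge1$, then (16) gives
$$e_B\le\Delta(b):=1+(a_0-1)b-t_m(d-b)/c.$$
The function $\Delta$ is affine, so it suffices to check $\Delta(b)<b\theta$ at $b=1$ and $b=b_*$. Note that $m\ge3$ in this case.

At $b=1$, we show that $a_0<t_m(d-1)/c$. Under (P2), $a_0\le\frac1j\sum_iw_i=(d-1)/c$. Under (P1), $a_0=1+t_m(w_1-1)/j<t_mw_1\le t_m(d-1)/c$.

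At $b=b_*$, we have $\ell_{b_*+1}=t_{b_*}+t_{b_*+1}$ and $c\,p_{b_*+1}=t_{b_*}(d-b_*+2)+t_{b_*+1}(d-b_*)$. Hence
$$\Delta(b_*)\le\Psi(b_*)+1-t_{b_*+1}-t_{b_*}\Big(1-\frac{d-b_*+2}c\Big).$$
If $t_{b_*}>0$, then (P2) applies and $(d-b_*+2)/c\le w_{m+1-b_*}<1$. So the last term is never positive, and (13) gives $\Delta(b_*)<b_*\theta$. ∎

### Proof of Lemma 10

We first treat the statistic (4), for which $\varepsilon_2\le r\le1$. By (12), $sr^{d-1}\ge k^{a-\pi_2}\ge k^{a-a_0}$.

The points that it counts lie in a box at distance at least one from the origin. The box has one side of length $1$, then $d-1$ sides of length $O(r)$, and $c$ sides of length $O(\varepsilon_m)$. Its measure is $O(r^{d-1})$ under every $\mu_{V'}$. By (6), its measure under $Q$ is $O(r^{d-1}\varepsilon_m^c)$.

The foreign clusters therefore contribute mean and variance $O(k\varepsilon_m^c)=O(k^{1-t_m+c\eta})$. The cluster $\mathcal C_0$ contributes variance $O(1/(sr^{d-1}))$. For regular $x$, it contributes mean $\gamma_1\int g_{V,\delta}\,d\nu+o(1)$, where $\gamma_1\asymp1$ and $\nu$ do not depend on $V$. As in Lemma 8, $\nu$ is invariant under the orthogonal group of $U_x$ and is supported within $o(\varepsilon_m/r)=o(\delta)$ of $U_x$.

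Together with Lemmas 8 and 9, this shows the following for small $\eta$. At every level, each score has conditional variance at most $k^{-\eta}$. For regular $x$, its conditional mean is $\gamma_1\int g_{V,\delta}\,d\nu+o(1)$, with $\gamma_1$ and $\nu$ of the kind just described.

Let $x$ be regular, and put $U'=\operatorname{span}(x)\oplus U_x\in\mathcal G_x$. This subspace is within $o(\varepsilon_m)$ of $U$. At each level, $O(1)$ net points lie within $3\delta$ of $U'$, and they are determined by $(x,U)$. By Chebyshev's inequality, with probability $1-o(1)$ all these $O(\log k)$ scores are within $k^{-\eta/4}$ of their means. Admissible answers always have this property.

Suppose that $V_x$ is within $\delta$ of $U'$ before level $\delta$. This is true for $\delta=1$. Then all candidates are within $3\delta$ of $U'$. One of them is within $\delta/8$ of $U'$, and for it $\int g_{V,\delta}\,d\nu=1$.

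If a candidate $V$ is farther than $\delta/2$ from $U'$, then $P_{V^\perp}$ has norm above $\delta/2$ on $U_x$. A uniform unit vector of $U_x$ is then farther than $\delta/3$ from $V$ with probability at least a constant $\gamma_2>0$. So $\int g_{V,\delta}\,d\nu\le1-\gamma_2$, and $V$ is not selected.

The new estimate is thus within $\delta/2$ of $U'$. The last level has $\delta<2\varepsilon_m$, which proves the lemma. ∎

### Proof of Theorem 1(ii)

Each of the $O(\log k)$ levels has $O(1)$ candidates. By Lemma 10, $P_{V_x}$ and $P_U$ are rounded differently with probability at most $o(1)+O(\varepsilon_mk^{1/c})=o(1)$. Since $\dim\mathcal G=cd$, some foreign subspace shares the grid cell of $U$ with probability $O(k^{1-d})=o(1)$. Removing the points for which either event occurs leaves a correct partition. The Mecke formula now gives $\mathsf E|M_k|=o(n)$.

For the correlation, fix a unit vector $e$ and take $g(u)=\langle u,e\rangle^2$. Set
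$$F=(d-1)F_g-\frac{d-1}{D-1}|P_{x^\perp}e|^2,\qquad Z=|P_{U\cap(x^\circ)^\perp}e|^2-\frac{d-1}{D-1}|P_{(x^\circ)^\perp}e|^2 .$$
Then $\mathsf E[Z\mid x,x^\circ]=0$, and $\mathsf EZ^2$ is a positive constant. Lemmas 8 and 9 give $\mathsf E(F-Z)^2\to0$. Hence $\rho_m\to1$. ∎

### Proof of Corollary 2

The first claim is Lemma 10. For the second, condition on $(x,x^\circ)$ and on the randomness of the procedure. Apply Lemma 6 to $F-\mathsf EF$ and $Z=\mathsf E[F\mid U]-\mathsf EF$. With the law of total variance, this gives
$$\operatorname{Var}(\mathsf E[F\mid U])\le Ck^{-2\zeta}\,\mathsf E\operatorname{Var}(F\mid U).$$
So the answer $\mathsf EF$ is admissible except with probability $Ck^{-2\zeta}$. Give this answer whenever it is admissible.

The queries generated by always answering $\mathsf EF$ do not depend on $U$. By a union bound over these at most $k^\zeta$ queries, the output equals a fixed subspace with probability $1-o(1)$. Since $U$ is uniform on $\mathcal G_{x^\circ}$, which has dimension $c(d-1)$, the claim follows. ∎

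### Proof of Corollary 3

The explicit values follow from (2). Also, $a_m=0$ exactly when the zero values of $w_i$ cover the whole range of integration, that is, when $\tau(m-d)\ge m-1$.

We prove strict decrease. If $w_1\ge1$, then $a_m=1+(w_1-1)/(m-1)$. In this case $a_{m+1}$ is either below one, or given by the same formula with a smaller numerator and a larger denominator.

Now let $w_1<1$. By (7) and (8), $a_{m+1}\le a_m$. Suppose that $a_{m+1}=a_m>0$, and let $\alpha>0$ maximize (8) for $m+1$. Then $\alpha$ also maximizes (8) for $m$, and (7) has the same value at $\alpha$ for both orders.

If this value is zero, then $0<a_{m+1}=\alpha\le(d-m)_+/c<w_1\le a_m$, a contradiction. If it is positive, then only $r=1$ attains the maximum in (7) for order $m$, because positive terms with $r\ge2$ increase strictly with $m$. The function maximized in (8) then has slope $1-\tau<0$ near $\alpha$. This contradicts maximality at $\alpha>0$. ∎

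### Proof of Corollary 4

At a typical point, $F=(Wf)_x$ is an $m$-way statistic. By the law of large numbers, $(\mathcal Wf)_x-G\to0$ in $L^2$, where $G=|P_Ue|^2/d$. Let $Z=G-\mathsf E[G\mid x,x^\circ]$. Its norm is a positive constant that depends only on $d$ and $D$. By Theorem 1(i),
$$\|G-F\|_2\,\|Z\|_2\ge\mathsf E[(G-F)Z]\ge\|Z\|_2^2-k^{-\zeta}\big(1+\|G-F\|_2\big)\|Z\|_2 .$$
Hence $\|G-F\|_2\ge\|Z\|_2-o(1)$, uniformly in $W$. Summing over the data points with the Mecke formula completes the proof. ∎
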